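\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{Timely Multicast with Monotone Erasure Feedback: The Exact Age Region of an Infinite-Battery Energy Harvesting Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

%================================
\begin{abstract}
An energy harvesting sensor multicasts status updates to $n$ destinations. Energy arrivals are Poisson, transmissions take zero time, and erasures are i.i.d. across transmissions but arbitrarily correlated across destinations. The feedback on each transmission may be noisy, partial, or late by some number of transmissions. First, a {\it conservation law} is proved, which confines the average ages of information under every policy by one $n\times n$ linear matrix inequality. Then, this inequality is shown to give the exact {\it age region} when the battery is infinite and the feedback is {\it monotone}. Monotone feedback includes every memoryless feedback channel with a fixed lag and, for independent destinations, positive acknowledgments with i.i.d. lags and losses. In this setting, every weighted sum of the ages is minimized by a {\it linear threshold} policy, which transmits when a fixed linear combination of the estimated ages reaches a constant. The coefficients and the optimal value are given by a matrix scaling problem. With monotone feedback and a battery of size $B$, the relative loss is of exact order $B^{-2}$, with constants that depend only on the largest erasure probability.
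\end{abstract}

%================================
\section{Introduction}

Consider a sensor that runs on harvested energy and reports to several destinations at once. Each destination measures freshness by its {\it age of information} (AoI), the time since it last received an update. With one destination, there is a natural way to use erasure feedback: rest after a success, and retry after a failure. Arafa, Yang, Ulukus and Poor \cite{arafa-fb} call such policies {\it threshold-greedy}, and find the best one for a unit battery. With several destinations, three difficulties appear: $1)$ one transmission may succeed at some destinations and fail at others, so that neither resting nor retrying suits all of them; $2)$ the state is a vector of ages, coupled through the common transmission times and through correlated erasures; and $3)$ the feedback may not reveal this vector. We show that, with an infinite battery, the problem nevertheless has an explicit solution for a broad class of feedback links.

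For one destination without erasures, threshold policies are optimal for every finite battery \cite{wu,arafa-finite,bacinoglu}. Erasures with a unit battery are studied in \cite{arafa-nofb,arafa-fb,arafa-jour}. The closest work to ours is that of Feng and Yang \cite{feng}. For one destination, an infinite battery and erasure probability $q$, they show that the minimum AoI over broad classes of policies is $\frac{1+q}{2(1-q)}$ without feedback and $\frac{1}{2(1-q)}$ with perfect feedback. Work on several receivers includes earliest-$k$ multicast under random delays \cite{zhong,buyukates}, bundling of requests \cite{nath}, coding \cite{chen}, and bounds and approximations for serving one user at a time \cite{kadota}. For imperfect feedback in slotted systems with resource constraints, \cite{zhu} gives bounds and Lyapunov-based policies, and \cite{banerjee} gives a factor-$4$ approximation. These two works measure feedback delay in time, whereas we measure it in transmissions. We know of no earlier exact solution for multicasting to heterogeneous destinations with erasure feedback.

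In this paper, transmissions are instantaneous and the erasures and feedback are i.i.d. across transmissions, as in \cite{arafa-fb,feng}. We summarize the feedback link and the correlation among the destinations by one matrix $G$. With perfect feedback, $G_{ij}$ is the mean number of transmissions needed to reach at least one of destinations $i$ and $j$. Let $p_i$ be the success probability of destination $i$. We first show that, at unit harvesting rate, the average ages $\Delta_i$ of any policy satisfy
\begin{align} \label{eq_lmi}
M({\bm\Delta})\triangleq\left[(\Delta_i+\Delta_j)G_{ij}-\frac{1}{p_ip_j}\right]_{i,j=1}^n\succeq0.
\end{align}
Our main result is that, for an infinite battery and {\it monotone} feedback (defined in Section~\ref{sec_model}), there is no other constraint. The weighted AoI $\sum_iw_i\Delta_i$ then has minimum
\begin{align} \label{eq_lambda}
\lambda^*\triangleq\frac12\Big(\sum_i\frac{u_i}{p_i}\Big)^2,
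\end{align}
where ${\bm u}$ is the positive solution of
\begin{align} \label{eq_scaling}
u_i\sum_jG_{ij}u_j=w_i,\quad1\le i\le n.
\end{align}
The minimum is attained by transmitting, energy permitting, whenever the estimated ages $m_i$ satisfy $\sum_iu_im_i\ge\sum_iu_i/p_i$. For monotone feedback we also determine the order of the loss caused by a finite battery. Finally, for independent destinations and an infinite battery, we find how the {\it gain due to feedback} considered in \cite{arafa-fb} depends on the number of destinations and on the feedback lag.

Bounding a performance region by moment balance equations and positive semidefiniteness is an idea from queueing control \cite{bertsimas}. Moment equations for the AoI under a given policy appear in \cite{yates}, and the AoI without feedback is written as a quadratic form in \cite{zhu}. What is new here is that, under every policy, the average ages determine the whole second moment matrix, and that the resulting bound is attained.

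%================================
\section{System Model and Problem Formulation} \label{sec_model}

Energy units arrive as a Poisson process of rate one. They are stored in an initially empty battery of size $B\le\infty$, and are lost if the battery is full. Let $b(t)$ be the battery level. The sensor makes update attempts at times $t_1\le t_2\le\dots$, with $t_0=0$ and $t_k=\infty$ allowed. An attempt uses one stored unit and takes zero time. As in \cite{feng}, several attempts may be made in succession at one instant.

Let $e_{k,i}=1$ if attempt $k$ is erased at destination $i$, and $e_{k,i}=0$ otherwise. We write
\begin{align*}
q_i=\Pb(e_{k,i}=1)<1,\quad p_i=1-q_i,\quad p=\min_ip_i.
\end{align*}
The AoI $a_i(t)$ starts at zero, grows at unit rate, and drops to zero whenever destination $i$ receives an update.

The sensor collects feedback only right after its own attempts, when its radio is on. Attempt $k$ generates {\it reports} $Y_{k,0},Y_{k,1},\dots$, possibly empty, and $Y_{k,d}$ is received right after attempt $k+d$. We call $d$ the {\it lag}. The {\it marks}
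\begin{align*}
\omega_k=(e_{k,1},\dots,e_{k,n},Y_{k,0},Y_{k,1},\dots),\quad k\ge1,
\end{align*}
are i.i.d. and independent of the energy arrivals. The joint law within a mark is arbitrary and is known to the sensor.

An {\it online policy} chooses the attempt times causally from the energy arrivals, the received reports, and private randomness. No stationarity or boundedness is assumed. Let $\F_k$ be the $\sigma$-field generated by the entire energy process, the private randomness, and the reports $Y_{s,d}$ with $s+d<k$. Then $t_k$ is $\F_k$-measurable. Define
\begin{align}
\rho_{s,i}(d)&=\Pb\left(e_{s,i}=1\mid Y_{s,0},\dots,Y_{s,d}\right), \nonumber\\
\psi_i(l,k)&=\prod_{s=l}^{k-1}\rho_{s,i}(k-1-s),\quad1\le l\le k, \label{eq_psi}
\end{align}
where empty products equal one. Thus $\psi_i(l,k)$ is the probability, given $\F_k$, that attempts $l,\dots,k-1$ were all erased at destination $i$. After attempt $k-1$ and until attempt $k$, the sensor's conditional mean of $a_i(t)$ is the {\it estimated age}
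\begin{align} \label{eq_est}
m_i(t)=t-t_{k-1}+\sum_{l<k}(t_l-t_{l-1})\psi_i(l,k).
\end{align}

We call the feedback {\it monotone} if, almost surely,
\begin{align} \label{eq_mono}
\psi_i(l,k+1)\le\psi_i(l,k)\quad\text{for all }i\text{ and }l\le k.
\end{align}
In that case an attempt, together with the reports that follow it, never raises an estimated age. The following feedback links are monotone.
\begin{enumerate}
\item {\it Any memoryless feedback channel with a fixed lag $D\ge0$.} Here only $Y_{k,D}$ is nonempty. This covers perfect, absent, noisy and lossy feedback, feedback from a subset of the destinations, and aggregate feedback such as the number of receptions. Indeed, $\psi_i(l,k+1)$ equals $\psi_i(l,k)$ times $q_i$ if $k-l<D$, and times $\rho_{k-D,i}(D)$ otherwise.
\item {\it One destination that acknowledges only successes, with a random and possibly infinite lag.} Here $\rho_{s,i}(d)$ is zero if the acknowledgment has arrived, and a constant $r_d\le1$ otherwise. Hence $\psi_i(l,k)$ equals $r_0\cdots r_{k-1-l}$ until some attempt numbered $l$ or later is acknowledged, and is zero from then on.
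\item {\it Independent groups of destinations}, each with its own link of one of these two types.
\end{enumerate}

Let $R_i(T)=\E\int_0^Ta_i(t)\,dt$. Given weights $w_i>0$, the problem is to find
\begin{align} \label{opt_main}
\lambda_B=\inf_{\text{online policies}}\ \limsup_{T\to\infty}\frac1T\sum_iw_iR_i(T).
\end{align}
More generally, the {\it age region} $\mathcal{A}$ is the closure of the set of ${\bm\Delta}\in\mathbb{R}^n$ for which some online policy with $B=\infty$ has $\limsup_TR_i(T)/T\le\Delta_i$ for all $i$.

%================================
\section{A Conservation Law for the AoI}

The results of this section hold for every $B$ and do not require monotone feedback. Define
\begin{align}
G_{ij}&=\sum_{k\ge1}\E\left[\psi_i(1,k)\psi_j(1,k)\right] \nonumber\\
&=\sum_{\ell\ge0}\prod_{d=0}^{\ell-1}\E\left[\rho_{1,i}(d)\rho_{1,j}(d)\right]. \label{eq_G}
\end{align}
The first expression shows that $G\succeq0$. The second shows that $1\le G_{ij}\le1/p_j$, since each factor lies in $[0,q_j]$.

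Equation (\ref{eq_scaling}) is a symmetric matrix scaling problem \cite{sinkhorn,marshall}. It is the stationarity condition of
\begin{align*}
\tfrac12{\bm u}^\top G{\bm u}-\sum_iw_i\ln u_i
\end{align*}
on the open positive orthant. This function is strictly convex, and it tends to infinity at the boundary and at infinity. Hence (\ref{eq_scaling}) has exactly one positive solution, which can be found by a convex program in $n$ variables.

\begin{theorem} \label{thm_outer}
Under any online policy, every finite limit point ${\bm\Delta}$ of ${\bm R}(T)/T$ as $T\to\infty$ satisfies $M({\bm\Delta})\succeq0$. Consequently, $\lambda_B\ge\lambda^*$.
\end{theorem}

The theorem rests on the next lemma. Call a nonnegative sequence ${\bm x}=(x_k)_{k\ge1}$ {\it admissible} if each $x_k$ is $\F_k$-measurable and $\sum_kx_k$ is bounded by a constant. For such a sequence, let
\begin{align*}
m_{k,i}[{\bm x}]&=\sum_{l\le k}x_l\psi_i(l,k),\\
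R_i[{\bm x}]&=\E\sum_kx_k\left(m_{k,i}[{\bm x}]-\tfrac12x_k\right)\ge0.
\end{align*}

\begin{lemma} \label{lem_cons}
For every admissible ${\bm x}$ and all $i,j$,
\begin{align}
\E\sum_{k\ge1}m_{k,i}[{\bm x}]&=\frac1{p_i}\E\sum_{k\ge1}x_k, \label{eq_first}\\
\E\sum_{k\ge1}m_{k,i}[{\bm x}]\,m_{k,j}[{\bm x}]&=G_{ij}\left(R_i[{\bm x}]+R_j[{\bm x}]\right). \label{eq_second}
\end{align}
\end{lemma}

\begin{IEEEproof}
All terms are nonnegative, so sums and expectations may be interchanged. The marks $\omega_l,\omega_{l+1},\dots$ are independent of $\F_l$. Hence $\E[\psi_i(l,k)\mid\F_l]=q_i^{k-l}$, and summing over $k\ge l$ gives (\ref{eq_first}).

Now let $l\le r\le k$. Given $\F_r$, the marks remain independent, since each report concerns a single mark. Consider the product $\psi_i(l,k)\psi_j(r,k)$. A mark with $l\le s<r$ contributes the factor $\rho_{s,i}(k-1-s)$, whose conditional mean is $\rho_{s,i}(r-1-s)$ by the tower property. A mark with $r\le s<k$ contributes $\rho_{s,i}(k-1-s)\rho_{s,j}(k-1-s)$, which is independent of $\F_r$. Therefore
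\begin{multline*}
\E\left[\psi_i(l,k)\psi_j(r,k)\mid\F_r\right]\\
=\psi_i(l,r)\prod_{d=0}^{k-r-1}\E\left[\rho_{1,i}(d)\rho_{1,j}(d)\right].
\end{multline*}
Multiplying by the $\F_r$-measurable $x_lx_r$ and summing over $k\ge r$,
\begin{align*}
\sum_{k\ge r}\E\left[x_lx_r\psi_i(l,k)\psi_j(r,k)\right]=G_{ij}\E\left[x_lx_r\psi_i(l,r)\right].
\end{align*}
Thus, in the expansion of the left side of (\ref{eq_second}), the pairs $l\le r$ contribute $G_{ij}\E\sum_rx_rm_{r,i}[{\bm x}]$. By symmetry, the pairs $l\ge r$ contribute $G_{ij}\E\sum_lx_lm_{l,j}[{\bm x}]$. The pairs $l=r$ have been counted twice, and they contribute $G_{ij}\E\sum_rx_r^2$. Subtracting this gives (\ref{eq_second}).
\end{IEEEproof}

From now on, fix a policy and a horizon $T$, and take
\begin{align*}
x_k=\min(t_k,T)-\min(t_{k-1},T).
\end{align*}
Let $N$ be the number of attempts in $[0,T]$. Energy causality gives $\E N\le T$. In particular, $N$ is finite and $\sum_kx_k=T$. During the $k$th gap, $a_i$ rises at unit rate to a value whose conditional mean given $\F_k$ is $m_{k,i}\triangleq m_{k,i}[{\bm x}]$. Hence $R_i[{\bm x}]=R_i(T)$.

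For $k\le N$, $m_{k,i}$ is the estimated age just before attempt $k$, and $m_{N+1,i}=m_i(T)$. The terms with $k>N$ can be viewed as fictitious attempts at time $T$. Since $\E[\psi_i(l,k+1)\mid\F_k]=q_i\psi_i(l,k)$,
\begin{align} \label{eq_step}
\E\left[m_{k+1,i}-x_{k+1}\mid\F_k\right]=q_im_{k,i}.
\end{align}
The index $N+1$ is a stopping time for $(\F_k)$, and $x_k=0$ for $k>N+1$. Also, $\int_0^Ta_i(t)\,dt\ge a_i(T)^2/2$. Therefore
\begin{align} \label{eq_tail}
\E\sum_{k>N}m_{k,i}=\frac{\E\,m_i(T)}{p_i}=\frac{\E\,a_i(T)}{p_i}\le\frac{\sqrt{2R_i(T)}}{p_i}.
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_outer}]
Let ${\bm c}\in\mathbb{R}^n$. By the Cauchy--Schwarz inequality, $\E N\le T$, and (\ref{eq_second}),
\begin{align*}
\Big(\E\sum_{k\le N}{\bm c}^\top{\bm m}_k\Big)^2\le T\sum_{i,j}c_ic_jG_{ij}\left(R_i(T)+R_j(T)\right).
\end{align*}
Take $T\to\infty$ along a sequence on which ${\bm R}(T)/T\to{\bm\Delta}$. By (\ref{eq_first}) and (\ref{eq_tail}), the expectation on the left is $T\sum_ic_i/p_i+O(\sqrt T)$. Dividing by $T^2$ gives ${\bm c}^\top M({\bm\Delta}){\bm c}\ge0$. Finally, (\ref{eq_lambda}) and (\ref{eq_scaling}) give
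\begin{align} \label{eq_uMu}
{\bm u}^\top M({\bm\Delta}){\bm u}=2\left({\bm w}^\top{\bm\Delta}-\lambda^*\right),
\end{align}
and hence $\lambda_B\ge\lambda^*$.
\end{IEEEproof}

%================================
\section{Optimality of Linear Threshold Policies}

For a stationary policy that uses all of its energy, $M({\bm\Delta})$ is the covariance matrix of the estimated ages at the attempts. Equation (\ref{eq_uMu}) therefore suggests keeping ${\bm u}^\top{\bm m}$ the same at all attempts. We define the {\it linear threshold policy} as follows: make an attempt whenever the battery is nonempty and
\begin{align} \label{eq_policy}
\sum_iu_im_i(t)\ge\sum_i\frac{u_i}{p_i},
\end{align}
and repeat at the same instant for as long as both conditions hold. We now state the main result.

\begin{theorem} \label{thm_main}
Let $B=\infty$ and let the feedback be monotone.
\begin{enumerate}
\item The linear threshold policy satisfies ${\bm w}^\top{\bm R}(T)\le\lambda^*T+O(\sqrt T)$. It is therefore optimal among all online policies, and $\lambda_\infty=\lambda^*$.
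\item Under this policy, ${\bm R}(T)/T$ converges to the unique solution ${\bm\Delta}$ of the linear system $M({\bm\Delta}){\bm u}={\bm0}$.
\item The age region is
\begin{align} \label{eq_region}
\mathcal{A}=\{{\bm\Delta}:M({\bm\Delta})\succeq0\}+\mathbb{R}^n_{+}.
\end{align}
\end{enumerate}
\end{theorem}

Since ${\bm u}$ is positive, monotone feedback cannot push ${\bm u}^\top{\bm m}$ above the threshold. Only an empty battery can do so, and the proof consists of controlling this effect. Normalize ${\bm u}$ by setting $v_i=u_i/\sum_j(u_j/p_j)$, so that $\sum_iv_i/p_i=1$. Let
\begin{align*}
z(t)=\sum_iv_im_i(t),\qquad H(t)=\sum_i\frac{v_i}{p_i}m_i(t).
\end{align*}
Then (\ref{eq_policy}) reads $z(t)\ge1$, and $0\le H\le z/p$. Between attempts, $H$ grows at rate one and $z$ grows at rate $\bar p\triangleq\sum_iv_i\ge p$. Write $z_k[{\bm y}]=\sum_iv_im_{k,i}[{\bm y}]$ for any admissible ${\bm y}$, and $z_k=z_k[{\bm x}]$. By (\ref{eq_step}), attempt $k$ lowers $H$ by $z_k$ in conditional mean given $\F_k$. By Lemma~\ref{lem_cons}, every policy satisfies
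\begin{align} \label{eq_z}
\E\sum_{k\ge1}z_k=T,\qquad\E\sum_{k\ge1}z_k^2=\frac{{\bm w}^\top{\bm R}(T)}{\lambda^*}.
\end{align}

To cover finite batteries as well, let $\theta_1\ge\theta_2\ge\dots\ge0$, and define the {\it ${\bm\theta}$-policy} as the one that makes an attempt whenever $b\ge1$ and $z\ge\theta_b$. Call a time {\it starved} if $z(t)>\theta_1$. Let $S$ be the expected amount of starved time in $[0,T]$. Let $b_k$ be the battery level just before attempt $k$, and let $\xi_k=[z_k-\theta_1]^+$, where $[\cdot]^+=\max(\cdot,0)$. The next two lemmas are proved in the Appendix.

\begin{lemma} \label{lem_over}
With monotone feedback, a ${\bm\theta}$-policy satisfies $\theta_{b_k}\le z_k\le\theta_{b_k-1}$ at every attempt $k\le N$ with $b_k\ge2$. Moreover, $S$ is at most the expected number of attempts $k\le N$ with $b_k=1$, and
\begin{align*}
\E\sum_{k\ge1}\xi_k\le S,\quad\E\sum_{k\ge1}\xi_k^2\le2S,\quad S\le1+\frac1p\E\sum_{k\le N}\xi_k.
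\end{align*}
\end{lemma}

\begin{lemma} \label{lem_drift}
Let $g$ be a nondecreasing function of the battery level with values in $[-1,1]$, and let $F=\sum_{c=0}^{b-1}g(c)-g(b)H$. Under any policy that spends zero time with a full battery, $\E F(T)\le\E\sum_{k\le N}\Gamma_k$, where
\begin{align*}
\Gamma_k=g(b_k-1)(z_k-1)+\big(g(b_k)-g(b_k-1)\big)\frac{z_k}{p}.
\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
{\it Part 1.} The linear threshold policy is the ${\bm\theta}$-policy with $\theta_b\equiv1$. Let $L=\lceil\sqrt T\rceil$, and apply Lemma~\ref{lem_drift} with $g(0)=-1$ and
\begin{align*}
g(b)=-\left[1-\frac{b-1}{L}\right]^+,\quad b\ge1.
\end{align*}
Then $F\ge-(L+1)$. If $b_k=1$, then $\Gamma_k=-\xi_k$. If $b_k\ge2$, then $z_k=1$ by Lemma~\ref{lem_over}, so $\xi_k=0$ and $\Gamma_k\le1/(pL)$. Hence
\begin{align*}
\E\sum_{k\le N}\xi_k\le\frac{T}{pL}+L+1,
\end{align*}
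and Lemma~\ref{lem_over} gives $S=O(\sqrt T)$. For every $k\ge1$ we have $z_k^2-z_k\le\xi_k+\xi_k^2$. By (\ref{eq_z}) and Lemma~\ref{lem_over},
\begin{align*}
{\bm w}^\top{\bm R}(T)\le\lambda^*(T+3S)=\lambda^*T+O(\sqrt T).
\end{align*}
Optimality follows from Theorem~\ref{thm_outer}.

{\it Part 2.} By Part 1, ${\bm R}(T)/T$ stays bounded. Every limit point satisfies $M({\bm\Delta})\succeq0$ by Theorem~\ref{thm_outer}, and ${\bm u}^\top M({\bm\Delta}){\bm u}\le0$ by (\ref{eq_uMu}). Hence $M({\bm\Delta}){\bm u}={\bm0}$. As a linear system in ${\bm\Delta}$, this has coefficient matrix
\begin{align*}
\left(\mathrm{diag}(w_i/u_i^2)+G\right)\mathrm{diag}(u_i),
\end{align*}
which is invertible because $G\succeq0$. The limit point is therefore unique.

{\it Part 3.} Denote the right side of (\ref{eq_region}) by $\mathcal{M}$. The diagonal of (\ref{eq_lmi}) forces ${\bm\Delta}$ to be positive, so $\mathcal{M}$ is a sum of two closed subsets of $\mathbb{R}^n_+$ and is closed. Theorem~\ref{thm_outer} then gives $\mathcal{A}\subseteq\mathcal{M}$.

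Conversely, $\mathcal{A}$ is a closed subset of $\mathbb{R}^n_+$ that is preserved by increasing any coordinate. It is convex, because the sensor can choose between two policies by an initial coin toss. If ${\bm\Delta}\notin\mathcal{A}$, there is therefore a ${\bm w}\ge{\bm0}$ with ${\bm w}^\top{\bm\Delta}<\inf_{{\bm\Delta}'\in\mathcal{A}}{\bm w}^\top{\bm\Delta}'$. This remains true after a small positive constant is added to every $w_i$. For these positive weights, the infimum is at most $\lambda^*$ by Parts 1 and 2, whereas ${\bm w}^\top{\bm\Delta}'\ge\lambda^*$ on $\mathcal{M}$ by (\ref{eq_uMu}). Hence ${\bm\Delta}\notin\mathcal{M}$.
\end{IEEEproof}

For $n=1$ and perfect feedback, (\ref{eq_policy}) is the threshold-greedy policy with threshold $1/p$. With two destinations, the optimal response to a failure can lie strictly between resting and retrying. Take $q_1=0$, $q_2=\frac12$, perfect feedback and ${\bm w}=(2,3)$. Then $G_{11}=G_{12}=1$, $G_{22}=2$ and ${\bm u}=(1,1)$, so the sensor transmits when $a_1+a_2\ge3$. While energy lasts, it waits $\frac32$ after a complete success and halves its waiting time after each erasure. This gives ${\bm\Delta}=(\frac9{14},\frac{15}{14})$. As the weights vary, ${\bm\Delta}$ traces the arc of the hyperbola
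\begin{align*}
4(2\Delta_1-1)(\Delta_2-1)=(\Delta_1+\Delta_2-2)^2
\end{align*}
between $(\frac12,\frac32)$, the ages of uniform updating, and $(1,1)$, those of threshold-greedy updating for destination $2$.

Every policy that attains $\lambda^*$ must behave like (\ref{eq_policy}). Let $V=\E\sum_{k\le N}(z_k-1)^2$. For any feedback and any policy with finite average AoI, (\ref{eq_tail}) and (\ref{eq_z}) give
\begin{multline} \label{eq_excess}
\frac{{\bm w}^\top{\bm R}(T)}{\lambda^*}-T\\
=V+(T-\E N)+\E\sum_{k>N}z_k^2-O(\sqrt T).
\end{multline}
Attaining $\lambda^*$ thus requires $V=o(T)$.

This also shows that Theorem~\ref{thm_main} can fail without monotonicity. Let $n=1$ and $0<q<1$, and let each outcome be reported exactly, with lag $0$ or $1$ according to an independent fair coin. With probability $q^2/4$, attempts $k-1$ and $k$ are both erased and have lags $1$ and $0$. This event is independent of the true age $\alpha_{k-1}$ at the end of gap $k-1$. When it occurs, $m_k=x_k+q\alpha_{k-1}$ and $m_{k+1}\ge x_k+\alpha_{k-1}$. Since $z_k=pm_k$ and $\E\sum_k\alpha_k=T/p$, we get $\E\sum_k|z_{k+1}-z_k|\ge pq^2T/4$. The left side is at most $2\sqrt{TV}+O(\sqrt T)$. By (\ref{eq_excess}), $\lambda_\infty\ge\lambda^*(1+p^2q^4/64)$.

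%================================
\section{Finite Batteries}

The same coefficients ${\bm u}$ are nearly optimal for a large finite battery, provided that the threshold decreases with the battery level. The next theorem is proved in the Appendix.

\begin{theorem} \label{thm_finite}
For monotone feedback and $2\le B<\infty$,
\begin{align*}
\frac{1}{9\max(B,1/p)^2}\le\frac{\lambda_B}{\lambda^*}-1\le\frac{90\pi^2}{p^2(B-1)^2}.
\end{align*}
The upper bound is met by an explicit ${\bm\theta}$-policy. The lower bound also holds for $B=1$ and for non-monotone feedback.
\end{theorem}

Neither bound depends on the number of destinations, the weights, the correlations or the feedback link. We have not optimized the constants. Steering a battery away from both of its ends is a known technique \cite{koksal,wu}. The tangent profile that we use is that of the drift of Brownian motion conditioned to stay in an interval \cite{knight}.

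%================================
\section{The Gain Due to Feedback}

In this section $B=\infty$. Without feedback, the best average age of destination $i$ is $\Delta_i^0=\frac{1+q_i}{2p_i}$, as in \cite{feng}. Suppose that the destinations, together with their feedback links, are independent, and that each link is monotone. By (\ref{eq_G}) and Jensen's inequality,
\begin{align*}
G_{ii}=\frac{1+\kappa_i}{1-q_i^2},\qquad G_{ij}=\frac1{1-q_iq_j}\quad(i\ne j),
\end{align*}
for some $\kappa_i\ge0$. By Theorem~\ref{thm_main}, destination $i$ on its own could attain $\Delta_i^0/(1+\kappa_i)$, so $\kappa_i$ measures its individual gain due to feedback. When the destinations share the sensor, these gains combine like resistors in parallel.

\begin{corollary} \label{cor_gain}
For independent destinations with monotone feedback, the largest $\kappa\ge0$ with ${\bm\Delta}^0/(1+\kappa)\in\mathcal{A}$ is given by
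\begin{align*}
\frac1\kappa=\sum_{i=1}^n\frac1{\kappa_i},
\end{align*}
where $\kappa=0$ if some $\kappa_i=0$.
\end{corollary}

\begin{IEEEproof}
We have $\Delta^0_i+\Delta^0_j=(1-q_iq_j)/(p_ip_j)$. Hence, for $c_i=p_is_i$,
\begin{align*}
(1+\kappa)\,{\bm c}^\top M\Big(\frac{{\bm\Delta}^0}{1+\kappa}\Big){\bm c}=\sum_i\kappa_is_i^2-\kappa\Big(\sum_is_i\Big)^2.
\end{align*}
At the stated value of $\kappa$, this is nonnegative for all ${\bm s}$ by the Cauchy--Schwarz inequality. For any larger $\kappa$, it is negative at $s_i=1/\kappa_i$, or at the $i$th unit vector if $\kappa_i=0$. Since that ${\bm c}$ is nonnegative, ${\bm c}^\top M({\bm\Delta}){\bm c}<0$ for all ${\bm\Delta}\le{\bm\Delta}^0/(1+\kappa)$ as well. The claim follows from (\ref{eq_region}).
\end{IEEEproof}

For error-free reports with lag $D$, (\ref{eq_G}) gives
\begin{align*}
G_{ii}=\frac{1-q_i^{2D}}{1-q_i^2}+\frac{q_i^{2D}}{1-q_i},
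\end{align*}
that is, $\kappa_i=q_i^{2D+1}$. For $n$ independent destinations with $q_i=q$ and $w_i=1/n$, the coefficients $u_i$ are equal. It is then optimal to transmit when the mean of the estimated ages reaches $1/(1-q)$, and
\begin{align} \label{eq_sym}
\lambda_\infty=\frac{1+q}{2(1-q)}\cdot\frac{1}{1+q^{2D+1}/n}.
\end{align}
The two values found in \cite{feng} are the case $n=1$, $D=0$ and the limit $D\to\infty$. Between them, each extra unit of lag multiplies the gain by $q^2$, and serving $n$ destinations divides it by $n$.

Correlation changes this picture. Suppose that feedback is perfect, $q_i=q$, $w_i=1/n$, and any two destinations are both erased with probability $Q$. Then
\begin{align*}
\lambda_\infty=\frac1{2(1-q)^2}\left(\frac1{n(1-q)}+\frac{n-1}{n(1-Q)}\right)^{-1}.
\end{align*}
As $n$ grows this tends to $\frac{1-Q}{2(1-q)^2}$. Feedback thus retains a gain in a large network exactly when $Q>q^2$.

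%================================
\section{Conclusion}

Multicast status updating has been studied for instantaneous transmissions whose erasures and feedback are i.i.d. across attempts. For an infinite battery and monotone feedback, the age region has been shown to be described by one linear matrix inequality, and every weighted sum of the ages to be minimized by a linear threshold policy. A battery of size $B$ adds a relative loss of order $B^{-2}$. The exact optimum has not been determined for finite batteries or for non-monotone feedback. Channels with memory and feedback delays measured in time lie outside the model.

%================================
\appendices

\section{Proof of Lemma~\ref{lem_over}}

Throughout the appendices we use the compensation formula for the Poisson process \cite{bremaud}. Consider the filtration generated by all the marks, the private randomness, and the energy arrivals up to the present time. If $Z$ is bounded and predictable for this filtration, then the expected sum of $Z$ over the energy arrival times in $[0,T]$ equals $\E\int_0^TZ(t)\,dt$. Under an online policy, left limits of $b$, $z$ and $H$ are predictable, and $z,H\le T$ on $[0,T]$.

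While the sensor waits with $b\ge1$, we have $z\le\theta_b$. Hence $z\le\theta_{b-1}$ just after an energy arrival that raises the level to $b\ge2$. An attempt lowers $b$ and, by (\ref{eq_mono}), does not raise $z$. Thus $z\le\theta_{b-1}$ holds whenever $b\ge2$, which proves the first claim.

At starved times the battery is empty. Each energy arrival at such a time therefore triggers exactly one attempt, and that attempt has $b_k=1$. The expected number of these arrivals is $S$ by the compensation formula. This proves the second claim.

Let $y_k$ be the amount of starved time within the $k$th truncated gap. Since $z$ increases within a gap, the starved part is a final segment of it. The sequences ${\bm y}$ and ${\bm x}-{\bm y}$ are admissible, and $\E\sum_ky_k=S$. We show by induction that
\begin{align} \label{eq_split}
z_k[{\bm x}-{\bm y}]\le\theta_1,\quad k\ge0,
\end{align}
where $z_0[\cdot]=0$. If $x_k=y_k$, then (\ref{eq_mono}) gives $z_k[{\bm x}-{\bm y}]\le z_{k-1}[{\bm x}-{\bm y}]$. If $x_k>y_k$, then $z_k-\bar py_k$ is the value of $z$ at the end of the unstarved part of the gap, so it is at most $\theta_1$. Since $z_k[{\bm y}]\ge\bar py_k$, (\ref{eq_split}) follows in this case too.

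By (\ref{eq_split}) and linearity, $\xi_k\le z_k[{\bm y}]$. Applying (\ref{eq_first}) to ${\bm y}$ gives $\E\sum_kz_k[{\bm y}]=S$, and hence $\E\sum_k\xi_k\le S$.

Next, $\sum_jG_{ij}v_j\le\sum_jv_j/p_j=1$. Applying (\ref{eq_second}) to ${\bm y}$ therefore gives
\begin{align}
\E\sum_kz_k[{\bm y}]^2&\le2\sum_iv_iR_i[{\bm y}] \nonumber\\
&=2\,\E\sum_ky_k\left(z_k[{\bm y}]-\tfrac12\bar py_k\right). \label{eq_y2}
\end{align}
Let $\tilde z(t)$ be defined like $z(t)$, but with only starved time counted in each of the durations in (\ref{eq_est}). This process is causal. During the starved part of gap $k$, it rises at rate $\bar p$ to $z_k[{\bm y}]$. The last expectation in (\ref{eq_y2}) is thus
\begin{align*}
\E\int_0^T\tilde z(t)\,{\bf1}\{z(t)>\theta_1\}\,dt.
\end{align*}
By the compensation formula, this equals the expected sum of $\tilde z(t^-)$ over the energy arrivals at starved times. Each such arrival triggers a different attempt $k$, for which $\tilde z(t^-)=z_k[{\bm y}]$. The expectation is therefore at most $\E\sum_kz_k[{\bm y}]=S$. Hence $\E\sum_k\xi_k^2\le2S$.

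Finally, $\xi_k\ge\bar py_k\ge py_k$ for every $k$, and $y_k=0$ for $k>N+1$. No energy arrives during the starved part of gap $N+1$. Hence $y_{N+1}$ is at most the length of the longest arrival-free interval ending at $T$, whose mean is at most one. This proves the last inequality.

\section{Proof of Lemma~\ref{lem_drift}}

Initially $F=0$. Between events, $F$ changes at rate $-g(b)$. An energy arrival at level $b<B$ changes it by
\begin{align*}
g(b)-\big(g(b+1)-g(b)\big)H\le g(b).
\end{align*}
The battery is full for zero time, so by the compensation formula these two contributions have a nonpositive total expectation.

Let $H_k$ be the value of $H$ just before attempt $k$. The event $\{k\le N\}$, and on it the variables $b_k$ and $H_k$, are $\F_k$-measurable. By (\ref{eq_step}), the change of $F$ at this attempt has conditional mean
\begin{align*}
&-g(b_k-1)-g(b_k-1)(H_k-z_k)+g(b_k)H_k\\
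&\quad=g(b_k-1)(z_k-1)+\big(g(b_k)-g(b_k-1)\big)H_k.
\end{align*}
This is at most $\Gamma_k$, since $H_k\le z_k/p$. All jumps of $F$ on $[0,T]$ are bounded by $1+2T$, and $\E N\le T$. We may therefore sum over $k$, which proves the lemma.

\section{Proof of Theorem~\ref{thm_finite}}

We first prove the upper bound. Let $\delta=6\pi/(p(B-1))$. Let $\phi_1<\dots<\phi_B$ be equally spaced, with $\phi_B=-\phi_1=\arctan(1/\delta)$. Set $g(0)=-1$ and
\begin{align*}
g(b)=\delta\tan\phi_b,\qquad\theta_b=1-g(b),\qquad1\le b\le B.
\end{align*}
Then $\theta_1=2$ and $\theta_B=0$. The ${\bm\theta}$-policy transmits as soon as the battery fills. Hence Lemma~\ref{lem_drift} applies, no energy is lost, and $\E N\ge T-B$.

The spacing of the $\phi_b$ is at most $\pi/(B-1)=p\delta/6$. For $s=\delta\tan\phi$ with $|s|\le1$, we have
\begin{align*}
\frac{ds}{d\phi}=\frac{s^2+\delta^2}{\delta},\qquad\left|\frac{d}{d\phi}\ln(s^2+\delta^2)\right|\le\frac2\delta.
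\end{align*}
So $s^2+\delta^2$ varies by a factor of at most $e^{1/3}<\frac32$ between consecutive $\phi_b$. It follows that, for $b\ge2$ and every $s\in[g(b-1),g(b)]$,
\begin{align} \label{eq_riccati}
\gamma_b\triangleq g(b)-g(b-1)\le\frac p4\left(s^2+\delta^2\right).
\end{align}

Consider an attempt with $b_k=b\ge2$, and let $s=1-z_k$. By Lemma~\ref{lem_over}, $s\in[g(b-1),g(b)]$, and in particular $z_k\le2$. Using (\ref{eq_riccati}),
\begin{align*}
\Gamma_k&=-s^2+s\big(s-g(b-1)\big)+\gamma_bz_k/p\\
&\le-s^2+\gamma_b\left([1-z_k]^++z_k/p\right)\\
&\le-s^2+2\gamma_b/p\ \le\ \tfrac12\left(\delta^2-s^2\right).
\end{align*}
At an attempt with $b_k=1$ we have $z_k\ge2$, so $\Gamma_k\le-1$. Let $N_1$ be the number of attempts $k\le N$ with $b_k=1$, and let $V_2$ be the expected sum of $(z_k-1)^2$ over the other attempts $k\le N$. We have $F\ge-B-2/p$, because $g(b)>0$ only if $b\ge2$, in which case $H\le2/p$. Lemma~\ref{lem_drift} now gives
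\begin{align} \label{eq_V2}
\tfrac12V_2+\E N_1\le\tfrac12\delta^2T+B+2/p.
\end{align}

For $k\le N$ with $b_k\ge2$, write $z_k^2-2z_k=(z_k-1)^2-1$. For all other $k\ge1$, use $z_k^2-2z_k\le2\xi_k+\xi_k^2$. By (\ref{eq_z}) and Lemma~\ref{lem_over},
\begin{align*}
\frac{{\bm w}^\top{\bm R}(T)}{\lambda^*}&\le2T+V_2-\E[N-N_1]+4S\\
&\le T+B+V_2+5\,\E N_1.
\end{align*}
By (\ref{eq_V2}), the right side is at most $(1+\frac52\delta^2)T+O(1)$. This is the stated upper bound.

We now prove the lower bound, for any feedback and any finite $B\ge1$. Fix a policy whose objective value in (\ref{opt_main}) is $\lambda^*(1+\epsilon)<\infty$. Let $W$ be the expected time in $[0,T]$ during which the battery is full. By the compensation formula, $W$ is also the expected number of lost energy units, so $T-\E N\ge W$. Since $z_{N+1}=z(T)$, (\ref{eq_excess}) gives
\begin{align} \label{eq_budget}
V+W+\E\,z(T)^2\le\epsilon T+o(T).
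\end{align}

Let $X=b-H$ and $K=\max(B,1/p)$. Between attempts, counting energy arrivals, $X^2$ has drift $(X+1)^2-X^2-2X=1$ when $b<B$, and drift $-2X\ge-2B$ when $b=B$. At attempt $k$, the jump of $X$ has conditional mean $z_k-1$. The jump of $X^2$ therefore has conditional mean at least $2X_k(z_k-1)$, where $X_k$ is the value just before the attempt. Since $-z_k/p\le X_k\le B$,
\begin{align*}
X_k(z_k-1)\ge-K|z_k-1|-K(z_k-1)^2.
\end{align*}
Moreover, $X(0)=0$, $X(T)^2\le B^2+K^2z(T)^2$, and $\E\sum_{k\le N}|z_k-1|\le\sqrt{TV}$. Combining these facts,
\begin{multline*}
T\le B^2+K^2\,\E\,z(T)^2+(1+2B)W\\
+2KV+2K\sqrt{TV}.
\end{multline*}
The coefficients $K^2$, $1+2B$ and $2K$ are all at most $3K^2$. Dividing by $T$ and using (\ref{eq_budget}) gives $1\le3K^2\epsilon+2K\sqrt\epsilon$. Hence $K\sqrt\epsilon\ge\frac13$, which completes the proof.

%================================
\end{document}
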